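# Cyclic Quasi-Newton Algorithms for Saddlepoint Problems: Sharp Quadratic Termination from Partial Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oren's planar quasi-Newton methods find the stationary point of a nonsingular, possibly indefinite, quadratic function of $n$ variables in $n$ steps, each of which uses a full gradient. We consider problems whose variables fall into groups with separately computable partial gradients, and call one evaluation of every partial gradient a sweep. A class of quasi-Newton methods is given that visits the groups cyclically and needs no line or plane search. In exact arithmetic, it finds the stationary point and the Hessian of every nonsingular quadratic in $1+\max\{\nu,\lfloor n/2\rfloor+1\}$ sweeps, where $\nu$ is the size of the largest group. Two groups of equal size thus reduce the derivative count from $n+1$ gradients to the equivalent of $n/2+2$. The count is optimal for every partition: with one sweep fewer, any method that uses only partial gradients, even an adaptive and randomized one, fails on almost every positive-definite quadratic. A damped variant converges globally, and ultimately quadratically, when the Hessian is Lipschitz continuous and has a bounded inverse.

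**Key Words.** Quasi-Newton methods, saddlepoint problems, indefinite quadratic forms, quadratic termination, partial gradients, lower bounds.

## 1. Introduction

Quasi-Newton methods seek a stationary point of a smooth function on $E^n$ while building a model of its Hessian from gradient differences. The traditional test of such a method is its behavior on

$$f(x)=\tfrac12x^TFx-b^Tx+c, \tag{1}$$

where $F$ is symmetric and nonsingular. If $F$ is definite, the methods of Huang's family (Ref. 1) terminate in $n$ steps. If $F$ is indefinite, as in saddlepoint problems, they may meet a direction of zero curvature and fail. Building on work of Luenberger (Ref. 2) and Fletcher (Ref. 3), Oren (Ref. 4) removed this failure by means of planar iterations. His main results (Theorem 6.1 and Corollaries 6.3 and 7.3 of Ref. 4) can be condensed as follows.

**Theorem 1.1.** Apply the planar algorithm of Ref. 4 to (1), with exact line and plane searches, inverse Hessian approximations $H_k$ starting from a positive-definite $H_0$, and a threshold $\epsilon<\min[1,1/\|FH_k\|]$ for all $k$.

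(a) Every earlier search line or search plane is invariant under $H_kF$.

(b) The stationary point is reached in at most $n$ steps, a planar iteration counting as two.

(c) If all $n$ steps are taken, suitable update parameters give $H_n=F^{-1}$.

When the searches are done by gradient differences, $n$ steps take at least $n+1$ gradients. Other work has relaxed the requirements of this theorem without reducing the leading term $n$. Fasano (Ref. 5) developed planar conjugate-gradient methods further. Termination without exact line searches is obtained in Refs. 6–9, mostly for definite problems. Asl, Lu, and Yang (Ref. 10) gave a superlinearly convergent update designed for minimax problems.

A saddlepoint problem usually comes with a division of its variables into groups, such as the minimizing and the maximizing variables. It is then natural to evaluate the partial gradient of one group, move that group, and pass to the next.

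Some savings from separate evaluation are classical. If each partial derivative is available on its own, differencing one triangle of $F$ costs the equivalent of $(n+3)/2$ gradients. The methods of Brown (Ref. 11) and Brent (Ref. 12) achieve this count without symmetry. With $s$ equal groups, however, differencing a block triangle costs $1+n(s+1)/(2s)$ gradients, which is $1+3n/4$ for two groups. Other savings rest on prior knowledge of $F$, such as sparsity (Powell and Toint, Ref. 13) or known diagonal blocks (Reid, Ref. 14).

As for lower bounds, Rabin (Ref. 15) studied the exact solution of general linear systems from scalar products. Braverman, Hazan, Simchowitz, and Woodworth (Ref. 16) showed that randomized methods need a number of gradients of order $n$ on convex quadratics. Dereziński, Epperly, and Meyer (Ref. 17) showed that $n$ matrix-vector products are needed for general systems when the transpose is unavailable.

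In this paper, we determine the exact termination count for every division of the variables. Let $\nu$ be the size of the largest group, and put

$$K=\max\{\nu,\ \lfloor n/2\rfloor+1\}. \tag{2}$$

A *sweep* evaluates each partial gradient once, and so computes as many partial derivatives as one gradient. We prove the following.

(i) A class of cyclic quasi-Newton methods finds $F$ and the stationary point of every nonsingular quadratic in $K+1$ sweeps (Theorem 6.1). No searches are made, and there is no condition like the one on $\epsilon$ in Theorem 1.1.

(ii) With $K$ sweeps, every method that uses only partial gradients fails on almost every positive-definite quadratic (Corollary 7.1). For strictly convex-concave quadratics with their two natural groups, $K+1$ remains optimal if the groups differ in size, and is within one of optimal otherwise (Corollary 7.2).

(iii) For two equal groups, $n+3$ half-gradients suffice, and $F$ is recovered by an explicit recursion (Proposition 4.2).

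With a single group, (i) gives the $n+1$ gradients of Theorem 1.1, and (ii) shows that full gradients alone can do no better. With $n$ groups, the count is essentially the classical one. To our knowledge, the count for intermediate partitions, its attainment along almost every cyclic path, and the matching lower bound for every partition are new. All results assume exact arithmetic. The saving is in partial derivatives, and it lowers the cost only when a partial gradient is cheaper than a full one.

## 2. Redundancy in Full-Gradient Methods

**Definition 2.1.** Let the indices $1,\dots,n$ be divided into $s$ groups of consecutive indices, the largest having $\nu$ members.

(a) $X_i$ is the coordinate subspace of group $i$, and $\Pi_i$ is the orthogonal projector onto $X_i$.

(b) The $i$th *partial gradient* at $x$ is $\Pi_i\nabla f(x)$, gradients being column vectors.

(c) A *sweep* consists of one evaluation of each of the $s$ partial gradients, possibly at different points.

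A symmetric matrix has only $n(n+1)/2$ free entries, while $n$ gradient differences contain $n^2$ numbers. The following elementary fact accounts for the excess.

**Proposition 2.1.** If $d_1,\dots,d_k$ are linearly independent, then the $kn$ equations $Fd_j=q_j$ for a symmetric matrix $F$ have rank $kn-k(k-1)/2$.

**Proof.** The solutions of the homogeneous equations are the symmetric matrices supported on the orthogonal complement of $d_1,\dots,d_k$. They form a space of dimension $(n-k)(n-k+1)/2$. Subtract this from $n(n+1)/2$. □

The lost equations are the identities $d_j^Tq_l=d_l^Tq_j$. They arise because all components of $q_j$ refer to the same displacement. In a cyclic method, different groups see different displacements, and the identities no longer apply.

## 3. Cyclic Iteration

Number the sweeps $k=0,\dots,K$. In sweep $k$, for $i=1,\dots,s$, we evaluate a partial gradient and then move the same group:

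$$g_{k,i}=\Pi_i\nabla f(x_{k,i}),\qquad x_{k,i+1}=x_{k,i}+p_{k,i},\qquad p_{k,i}\in X_i. \tag{3}$$

The next sweep starts at $x_{k+1,1}=x_{k,s+1}$. Between two visits to group $i$, the displacement is

$$d_{k,i}=x_{k+1,i}-x_{k,i}=\sum_{j\ge i}p_{k,j}+\sum_{j<i}p_{k+1,j}. \tag{4}$$

With $q_{k,i}=g_{k+1,i}-g_{k,i}$, the Hessian of (1) satisfies the *partial secant equations*

$$\Pi_iFd_{k,i}=q_{k,i},\qquad 0\le k<K,\quad 1\le i\le s. \tag{5}$$

**Definition 3.1.** A list of steps $(p_{k,i})$ is *determining* if $E=0$ is the only symmetric matrix satisfying

$$\Pi_iEd_{k,i}=0,\qquad 0\le k<K,\quad 1\le i\le s. \tag{6}$$

This property depends on the steps alone. The central fact of the paper is that determining lists exist with $K$ as small as (2).

Put $\ell=n-K$. By (2), $0\le\ell\le K-1$. With $e_1,\dots,e_n$ the coordinate vectors, define

$$z_r=e_r+e_{r+K}\quad(1\le r\le\ell),\qquad z_r=e_r\quad(\ell<r<K),\qquad z_K=e_1+\dots+e_n. \tag{7}$$

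**Theorem 3.1.** Let $\lambda_1,\dots,\lambda_K$ be distinct numbers in $(0,1)$. Then the list

$$p_{k,i}=\Pi_i\sum_{r=1}^K\lambda_r^kz_r \tag{8}$$

is determining.

**Proof.** Let $E$ be symmetric and satisfy (6). Write $j\prec a$ if the group of index $j$ strictly precedes that of index $a$. Let $[j\prec a]$ be 1 in that case and 0 otherwise. By (4) and (8), row $a$ of (6) reads

$$\sum_{r=1}^K\lambda_r^k\sum_{j=1}^n\lambda_r^{[j\prec a]}(z_r)_jE_{aj}=0,\qquad k=0,\dots,K-1.$$

The Vandermonde matrix $(\lambda_r^k)$ is nonsingular. Hence

$$\sum_{j=1}^n\lambda_r^{[j\prec a]}(z_r)_jE_{aj}=0,\qquad 1\le a\le n,\quad 1\le r\le K. \tag{9}$$

We refer to (9) as equation $(a;r)$. For $r\le\ell$, put $r'=r+K$. No group has more than $K$ members, so $r\prec r'$.

*Unpaired indices.* If $\ell<r<K$, equation $(a;r)$ gives $E_{ar}=0$ for all $a$. These rows and columns of $E$ therefore vanish.

*Two different pairs.* Let $r<t\le\ell$, so that $r<t<r'<t'$. Put

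$$\varepsilon_1=[r\prec t],\qquad \varepsilon_2=[t\prec r'],\qquad \varepsilon_3=[r'\prec t'].$$

Equations $(r;t)$, $(t;r)$, $(r';t)$, and $(t';r)$ are, in this order,

$$\begin{aligned}
E_{rt}+E_{rt'}&=0,\\
\lambda_r^{\varepsilon_1}E_{rt}+E_{r't}&=0,\\
\lambda_t^{\varepsilon_2}E_{r't}+E_{r't'}&=0,\\
\lambda_rE_{rt'}+\lambda_r^{\varepsilon_3}E_{r't'}&=0.
\end{aligned} \tag{10}$$

The first three express the other entries through $E_{rt}$. The fourth then becomes

$$(\lambda_r^{\varepsilon_1+\varepsilon_3}\lambda_t^{\varepsilon_2}-\lambda_r)E_{rt}=0. \tag{11}$$

If $\varepsilon_2=0$, then $t$ and $r'$ lie in the same group. Since $r\prec r'$ and $t\prec t'$, we get $\varepsilon_1=\varepsilon_3=1$, and the coefficient in (11) is $\lambda_r(\lambda_r-1)$. If $\varepsilon_2=1$, the coefficient is one of

$$\lambda_t-\lambda_r,\qquad \lambda_r(\lambda_t-1),\qquad \lambda_r(\lambda_r\lambda_t-1).$$

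It is nonzero in every case, so all four entries in (10) vanish.

*A single pair.* Let $r\le\ell$. Rows $r$ and $r'$ can now be nonzero only in columns $r$, $K$, and $r'$, where $r<K<r'$. Equations $(r;r)$ and $(r;K)$ are

$$E_{rr}+E_{rr'}=0,\qquad E_{rr}+E_{rK}+E_{rr'}=0.$$

Thus $E_{rK}=0$, and equation $(K;r)$ gives $E_{r'K}=0$. Equations $(r';r)$ and $(r';K)$ then reduce to

$$\lambda_rE_{rr'}+E_{r'r'}=0,\qquad \lambda_KE_{rr'}+E_{r'r'}=0.$$

Since $\lambda_r\ne\lambda_K$, we obtain $E_{rr'}=E_{r'r'}=0$, and hence $E_{rr}=0$.

The only entry left is $E_{KK}$, which vanishes by equation $(K;K)$. □

The steps (8) need not be taken. Their existence implies that almost all other steps serve as well.

**Proposition 3.1.** There is a nonzero polynomial $\Delta$ in the steps such that a list is determining if and only if $\Delta\ne0$. Moreover, if a list is determining and $\hat p\in X_i$ is arbitrary, then replacing one entry $p_{k,i}$ by

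$$\hat p+\tau(p_{k,i}-\hat p) \tag{12}$$

leaves the list determining for all but finitely many $\tau$.

**Proof.** Let $T$ be the coefficient matrix of (6), and put $\Delta=\det(T^TT)$. The entries of $T$ are linear in the steps, and $\Delta$ is not identically zero by Theorem 3.1. Along (12), $\Delta$ is a polynomial in $\tau$ that is nonzero at $\tau=1$. □

## 4. Partial Secant Updates

We approximate $F$ by a symmetric matrix $B$, following the least-change principle (Ref. 18) and retaining all earlier equations, as in multisecant methods (Refs. 7 and 8). Fix any inner product on the symmetric matrices, with norm $\|\cdot\|_*$. Whenever a new equation (5) becomes available, replace $B$ by

$$B_+=\arg\min\{\|Z-B\|_*:\ Z=Z^T,\ \Pi_iZd_{k,i}=q_{k,i}\text{ for all available }(k,i)\}. \tag{13}$$

**Proposition 4.1.** For the function (1), the update (13) is well defined for any steps, and

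$$\|B_+-F\|_*^2=\|B-F\|_*^2-\|B_+-B\|_*^2.$$

Once all equations of a determining list are available, $B_+=F$.

**Proof.** The feasible set in (13) is affine and contains $F$, and $B_+$ is the orthogonal projection of $B$ onto it. For a determining list, this set is $\{F\}$. □

In general, (13) is a linear problem in $n(n+1)/2$ unknowns. For two equal groups, the final matrix can be found much more cheaply. Let $n=2m$, identify both $X_1$ and $X_2$ with $E^m$, and write

$$F=\begin{bmatrix}G&N\\N^T&C\end{bmatrix},\qquad u_k=p_{k,1},\qquad v_k=p_{k,2}.$$

Equations (5) become

$$q_{k,1}=Gu_k+Nv_k,\qquad q_{k,2}=N^Tu_{k+1}+Cv_k. \tag{14}$$

**Proposition 4.2.** Suppose that $U=[u_0,\dots,u_{m-1}]$ and $V=[v_0,\dots,v_{m-1}]$ are nonsingular. Put

$$A=U^{-1}[u_1,\dots,u_m],\qquad w=V^{-1}v_m-U^{-1}u_m,\qquad W=[w,Aw,\dots,A^{m-1}w].$$

If $W$ is nonsingular, then the list is determining. Furthermore, $F$ and $b$ can be computed from the first $n+3$ partial gradients in $O(n^3)$ operations.

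**Proof.** Let $\bar G=U^TGU$, $\bar N=U^TNV$, and $\bar C=V^TCV$. The first $2m+3$ partial gradients supply $q_{0,1},\dots,q_{m,1}$ and $q_{0,2},\dots,q_{m-1,2}$. By (14), we therefore know

$$R_1=U^T[q_{0,1},\dots,q_{m-1,1}]=\bar G+\bar N,$$

$$R_2=V^T[q_{0,2},\dots,q_{m-1,2}]=\bar N^TA+\bar C,$$

$$\bar Nw=U^Tq_{m,1}-R_1U^{-1}u_m.$$

The symmetry of $\bar G$ and $\bar C$ gives

$$\bar N-\bar N^T=R_1-R_1^T,\qquad \bar N^TA-A^T\bar N=R_2-R_2^T.$$

Hence $\bar NA=A^T\bar N+R$, with the known matrix $R=(R_1-R_1^T)A+R_2-R_2^T$. It follows that

$$\bar NA^{j+1}w=A^T(\bar NA^jw)+RA^jw. \tag{15}$$

This recursion yields $\bar NW$, and thus $\bar N$. Then $R_1$ and $R_2$ yield $\bar G$ and $\bar C$, and hence $F$. Finally, $\Pi_ib=\Pi_iFx_{0,i}-g_{0,i}$. □

These hypotheses are easy to enforce. One keeps the first $m$ steps of each group independent. Since $Ae_j=e_{j+1}$ for $j<m$, adding $\tau v_0$ to $v_m$ changes $W$ to $W+\tau I$, which is singular for at most $m$ values of $\tau$.

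A simple example is $U=V=I$, $u_m=e_1$, $v_m=-e_1$. Here $A$ is a cyclic permutation and $W=-2I$, so (15) does not amplify the errors of its earlier stages.

## 5. Cyclic Quasi-Newton Algorithm

The full gradient at the current point $x$ is not observed when $s>1$, so we estimate it from the model. Let $\bar g_j$ be the latest partial gradient of group $j$, evaluated at $\bar x_j$. Put

$$\hat g=\sum_j\{\bar g_j+\Pi_jB(x-\bar x_j)\}, \tag{16}$$

the sum extending over the groups visited so far.

**Algorithm 5.1.** Choose a point $x$, a symmetric matrix $B$, and a determining list $(p_{k,i})$, for instance (8). For $k=0,\dots,K$, and within each $k$ for $i=1,\dots,s$, perform Steps 1 to 4.

*Step 1.* Set $x_{k,i}=x$, and evaluate $g_{k,i}=\Pi_i\nabla f(x)$.

*Step 2.* Form $\hat g$ by (16), and obtain the tentative step

$$\hat p=-\alpha\Pi_iH\hat g. \tag{17}$$

Here $\alpha$ is any stepsize, and $H$ is $B^{-1}$, or any substitute if $B$ is singular.

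*Step 3.* Replace the entry $p_{k,i}$ of the list by (12). Use $\tau=0$ if the list then remains determining, and otherwise any $\tau$ for which it does. Replace $x$ by $x+p_{k,i}$.

*Step 4.* If $k\ge1$, form $d_{k-1,i}$ and $q_{k-1,i}$, and update $B$ by (13).

*Step 5.* After the last sweep, form $\hat g$ by (16), and return $x-B^{-1}\hat g$.

The list holds the steps already taken, followed by provisional future steps. Step 3 is a rank test on (6) and requires no evaluation of $f$. The quasi-Newton step (17) is either accepted unchanged or altered by an amount that may be made arbitrarily small.

## 6. Quadratic Termination and Hereditary Properties

**Theorem 6.1.** Let $F$ in (1) be symmetric and nonsingular. For every partition, starting point, initial matrix, and choice of stepsizes, the following statements hold.

(a) Algorithm 5.1 is well defined.

(b) After each update, $B$ satisfies all partial secant equations observed so far, and $\|B-F\|_*$ has not increased.

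(c) After

$$K+1=1+\max\{\nu,\lfloor n/2\rfloor+1\}$$

sweeps, $B=F$, and the point returned is $F^{-1}b$.

These statements remain true if (17) is replaced by any other rule with $\hat p\in X_i$.

**Proof.** A determining initial list exists by Theorem 3.1. By Proposition 3.1 and induction, Step 3 can always be carried out, and the list stays determining. Proposition 4.1 shows that Step 4 is well defined and proves (b).

At the end, the list consists of the steps actually taken, and all equations (5) have been imposed. Hence $B=F$ by Proposition 4.1. In particular, Step 5 is well defined, which completes (a). Each term of (16) now equals

$$\Pi_j(F\bar x_j-b)+\Pi_jF(x-\bar x_j)=\Pi_j(Fx-b).$$

Thus $\hat g=Fx-b$, and $x-B^{-1}\hat g=F^{-1}b$. The form of $\hat p$ was not used. □

If no group has more than $\lfloor n/2\rfloor+1$ members, the count is $\lfloor n/2\rfloor+2$. For two groups of different sizes, it is $\nu+1$. The next two corollaries describe cases in which the test in Step 3 can be dropped.

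**Corollary 6.1.** Replace Step 3 by the addition to $\hat p$ of an independent random vector, however small, that has a density on $X_i$. Then, for every nonsingular quadratic, Theorem 6.1(c) holds with probability one.

**Proof.** Each step has a density conditional on the past, so the whole list has a density. The zero set of $\Delta$ has measure zero. □

**Corollary 6.2.** Let there be two groups of size $m$, and fix the starting point. Suppose that, with no test and no perturbation, every step has the form

$$p_{k,i}=-M_{k,i}g_{k,i}+r_{k,i}, \tag{18}$$

where the nonsingular $m\times m$ matrix $M_{k,i}$ and the vector $r_{k,i}$ are Borel functions of the earlier evaluations. Then, for almost every $(F,b)$, the hypotheses of Proposition 4.2 hold. The first $n+3$ partial gradients therefore determine the stationary point.

**Proof.** Those hypotheses are equivalent to $\Theta\ne0$, where $\Theta$ is the polynomial in $u_0,v_0,\dots,u_m,v_m$ obtained by multiplying $\det W$ by a high enough power of $\det U\det V$. The example in Section 4 shows that $\Theta$ is not identically zero.

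For fixed steps with $\Theta\ne0$, the first $n+3$ partial gradients determine $(F,b)$. They consist of $m(2m+3)=n(n+3)/2$ numbers, which is the dimension of the space of pairs $(F,b)$. These numbers are therefore linearly independent functionals of $(F,b)$.

Give $(F,b)$ a nondegenerate Gaussian distribution. We show by induction that, almost surely, the steps taken so far can be completed so that $\Theta\ne0$. This is true before the first step.

Conditional on the earlier evaluations, $(F,b)$ has a Gaussian density on the affine set that they define. The next evaluation point is fixed by the steps taken so far. By the induction hypothesis and the preceding paragraph, the components of the next partial gradient and of the earlier ones are linearly independent functionals. The next partial gradient thus has a conditional density, and by (18) so does the next step.

With the later steps of one completion held fixed, $\Theta$ is a nonzero polynomial in that step, whose zeros are avoided almost surely. This completes the induction. □

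The form (18) includes (17) whenever $\alpha$ and $H$ are chosen from earlier data, $\alpha\ne0$, and the relevant diagonal block of $H$ is nonsingular. It also includes alternating gradient descent-ascent with fixed nonzero stepsizes.

## 7. Optimality of the Termination Count

Algorithm 5.1 finds the stationary point by identifying all of $F$. A method that chose its evaluations adaptively might conceivably find the point with less information. We show that this is impossible for almost every positive-definite problem.

Regard a problem as a pair $a=(F,b)$ with $F$ symmetric, and put $x(a)=F^{-1}b$ when $F$ is nonsingular. For any pair $M=(E,\beta)$, write $M[x]=Ex-\beta$. Differentiating the equation for $x$ gives

$$\frac{d}{d\sigma}x(a+\sigma M)\Big|_{\sigma=0}=-F^{-1}M[x(a)]. \tag{19}$$

For an affine set $\mathcal A$ of pairs, let $\mathcal A^+$ be the relatively open subset on which $F$ is positive definite. Measure on an affine set means Lebesgue measure of its own dimension.

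**Definition 7.1.** An affine set $\mathcal A$ with direction space $\mathcal L$ is *sensitive* if $\mathcal A^+$ is nonempty and no nonzero $M\in\mathcal L$ satisfies $M[x(a)]=0$ for all $a\in\mathcal A^+$.

The space of all pairs is sensitive, because $x(a)$ then ranges over $E^n$. The following lemma shows that sensitivity survives a linear measurement.

**Lemma 7.1.** Let $\mathcal A$ be sensitive, and let $\mathcal L'$ be a subspace of $\mathcal L$. Then $a+\mathcal L'$ is sensitive for almost every $a\in\mathcal A^+$.

**Proof.** We may assume $\mathcal L'\ne\{0\}$. For $a\in\mathcal A^+$, let $\mathcal N(a)$ be the space of $M\in\mathcal L'$ such that

$$M[x(a+T)]=0\quad\text{for all }T\in\mathcal L'\text{ with }a+T\in\mathcal A^+. \tag{20}$$

The left side is rational in $T$, so (20) extends to all $T\in\mathcal L'$ for which $x(a+T)$ is defined. We must show that $\mathcal N(a)=\{0\}$ almost everywhere.

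Choose $a_0\in\mathcal A^+$ minimizing $\dim\mathcal N(a)$. Finitely many of the conditions (20), say those for $T_1,\dots,T_J$, already define $\mathcal N(a_0)$. Consider the linear map on $\mathcal L'$ given by

$$\Phi(a)M=\big(M[x(a+T_1)],\dots,M[x(a+T_J)]\big).$$

On a small ball $\mathcal O\subset\mathcal A^+$ about $a_0$, we have $\mathcal N(a)\subset\ker\Phi(a)$ and

$$\dim\ker\Phi(a)\le\dim\ker\Phi(a_0)=\dim\mathcal N(a_0)\le\dim\mathcal N(a).$$

Hence $\mathcal N(a)=\ker\Phi(a)$ on $\mathcal O$, and $\Phi$ has constant rank there. The orthogonal projector $P(a)$ of $\mathcal L'$ onto $\mathcal N(a)$ is therefore smooth on $\mathcal O$.

We claim that $P$ is constant. Fix $M_0\in\mathcal L'$, and put $M(a)=P(a)M_0=(E(a),\beta(a))$. Let a dot denote differentiation with respect to $a$ along a fixed direction in $\mathcal L$. Take $a\in\mathcal O$ and $T\in\mathcal L'$ with $a+T\in\mathcal A^+$. Write $x=x(a+T)$, let $F$ be the matrix of $a+T$, and put $\rho=\dot M[x]$. Differentiating the identity $M(a)[x(a+T)]=0$ with respect to $a$ gives

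$$\rho=-E\dot x. \tag{21}$$

Since $\dot M\in\mathcal L'$, we may also differentiate that identity with respect to $T$ in the direction $\dot M$. By (19),

$$EF^{-1}\rho=0. \tag{22}$$

As $E$ is symmetric, (21) and (22) yield

$$\rho^TF^{-1}\rho=-\dot x^TEF^{-1}\rho=0.$$

Positive definiteness forces $\rho=0$. Since $T$ was arbitrary, $\dot M\in\mathcal N(a)$. Since $M_0$ was arbitrary, $\dot P=P\dot P$, and transposition gives $\dot P=\dot PP$. Differentiating $P^2=P$ now gives $\dot P=2\dot P$. Thus $\dot P=0$, proving the claim.

Every $M\in\mathcal N(a_0)$ consequently satisfies $M[x(a)]=0$ on $\mathcal O$, and by rationality on all of $\mathcal A^+$. Sensitivity gives $\mathcal N(a_0)=\{0\}$, so $\Phi(a_0)$ is injective. The entries of $\Phi(a)$ are rational in $a$. Hence $\Phi(a)$ is defined and injective outside a proper algebraic subset of $\mathcal A$. At every point of $\mathcal A^+$ outside this subset, $\mathcal N(a)\subset\ker\Phi(a)=\{0\}$. □

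By a *method* we now mean a procedure that observes a fixed finite number of linear functions of $(F,b)$ and then returns a point. Each measurement, and the output, may depend in any Borel measurable way on the earlier answers and on a random seed. A partial gradient is such a measurement.

**Theorem 7.1.** Suppose that, in every run of a method, all the measurements made vanish on some common nonzero pair $(E,\beta)$. Then, for almost every $(F,b)$ with $F$ positive definite, the method returns $F^{-1}b$ with probability zero.

**Proof.** First fix the seed. At any stage, the pairs consistent with the answers form an affine set $\mathcal A$, with direction space $\mathcal L$. We show that, if $\mathcal A$ is sensitive, the method succeeds only on a null subset of $\mathcal A^+$. The proof is by induction on the number of measurements that remain.

If none remains, the output is a fixed point $y$, and $\mathcal L\ne\{0\}$ by hypothesis. Success requires $a[y]=0$. If this held throughout $\mathcal A$, then $x(a)=y$ on $\mathcal A^+$ and $M[y]=0$ for all $M\in\mathcal L$, contrary to sensitivity. Success is therefore confined to a proper affine subset of $\mathcal A$.

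Otherwise, the next measurement divides $\mathcal A$ into parallel sets $a+\mathcal L'$. By Lemma 7.1, almost every point of $\mathcal A^+$ lies in a sensitive one. On each of these, the success set is null by induction. The success set is Borel, so Fubini's theorem completes the induction.

Apply this to the space of all pairs, and then apply Fubini's theorem to the seed. □

**Corollary 7.1.** Suppose that a method uses only partial gradients and evaluates each of them at most $K$ times, at arbitrary points and in any order. Then it fails with probability one on almost every positive-definite quadratic. Hence, for every partition, $K+1$ is the least number of sweeps that suffices for all nonsingular quadratics.

**Proof.** By adding unused evaluations, we may assume that group $i$ is evaluated at exactly $K$ points $y_{0,i},\dots,y_{K-1,i}$. It suffices to find a symmetric $E\ne0$ with

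$$\Pi_iE(y_{k,i}-y_{0,i})=0,\qquad 1\le k<K,\quad 1\le i\le s. \tag{23}$$

Indeed, the choice $\Pi_i\beta=\Pi_iEy_{0,i}$ then gives the pair required by Theorem 7.1.

If $K=\lfloor n/2\rfloor+1$, then (23) consists of $n(K-1)\le n^2/2$ equations in $n(n+1)/2$ unknowns, so it has a nonzero solution.

If $K=\nu$, let group $i$ have $\nu$ members. Choose a nonzero $z\in X_i$ orthogonal to the $K-1$ vectors $y_{k,i}-y_{0,i}$, and take $E=zz^T$. Then (23) holds for group $i$, while $\Pi_jE=0$ for $j\ne i$.

The last assertion now follows from Theorem 6.1. □

Theorem 7.1 also shows that at least $n(n+3)/2$ scalar linear measurements of any kind are needed to handle all nonsingular quadratics. Proposition 4.2 uses exactly this number.

**Corollary 7.2.** Let there be two groups. A method that uses only partial gradients, and that solves every quadratic which is strictly convex in one group and strictly concave in the other, needs at least $\nu+1$ sweeps. This equals $K+1$ if the groups differ in size, and $K$ otherwise.

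**Proof.** After renumbering the groups and changing the sign of $f$ if necessary, the first group has size $\nu$ and is the convex one. Consider $f(u,v)=\varphi(u)-\frac12\|v\|^2$, with $\varphi$ a positive-definite quadratic. The second partial gradient says nothing about $\varphi$, and the first is its full gradient. Apply Corollary 7.1 to $\varphi$, with a single group of size $\nu$. □

## 8. Extension to Nonquadratic Problems

A determining list also provides a difference approximation to the Hessian of a general function in $K$ sweeps. Fix such a list, with displacements (4). Given $x$, $\nabla f(x)$, and $h>0$, let $B(x,h)$ be the symmetric least-squares solution of

$$\Pi_iBd_{k,i}=h^{-1}\Pi_i\{\nabla f(x+hd_{k,i})-\nabla f(x)\},\qquad 0\le k<K,\quad 1\le i\le s. \tag{24}$$

Suppose that $\nabla^2f$ has Lipschitz constant $L$ in the spectral norm. Then $\nabla^2f(x)$ satisfies each equation in (24) with an error of at most $\frac12Lh\|d_{k,i}\|^2$. Since the system has full column rank,

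$$\|B(x,h)-\nabla^2f(x)\|\le\kappa Lh, \tag{25}$$

where $\kappa$ depends only on the list.

We insert this approximation into a damped Newton iteration. The convergence argument is the standard one for discretized Newton methods (Ref. 19), and global convergence under uniform nonsingularity is also known for other quasi-Newton methods (Ref. 20). Only the evaluation count is new.

**Algorithm 8.1.** At a point $x$ with $g=\nabla f(x)\ne0$, try $\theta=1,\frac12,\frac14,\dots$ in turn. For each, compute $B=B(x,\theta\|g\|)$. As soon as $B$ is nonsingular and $x_+=x-\theta B^{-1}g$ satisfies

$$\|\nabla f(x_+)\|\le(1-\theta/2)\|g\|,$$

accept $x_+$ and repeat from there.

**Theorem 8.1.** Suppose that $\nabla^2f$ has Lipschitz constant $L$ on $E^n$, and that $\|\nabla^2f(x)^{-1}\|\le1/\mu$ for all $x$. Put $\Lambda=2\kappa L/\mu+2L/\mu^2$. From any starting point, Algorithm 8.1 reaches or converges to a stationary point. All but finitely many iterations use exactly $K+1$ sweeps and satisfy

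$$\|\nabla f(x_+)\|\le\Lambda\|\nabla f(x)\|^2. \tag{26}$$

**Proof.** Suppose that $\Lambda\theta\|g\|\le\frac12$. By (25), $\|B-\nabla^2f(x)\|\le\mu/4$. Hence $B$ is nonsingular, and $p=-\theta B^{-1}g$ satisfies $\|p\|\le2\theta\|g\|/\mu$. Taylor's formula gives

$$\begin{aligned}
\|\nabla f(x+p)\|&\le(1-\theta)\|g\|+\kappa L\theta\|g\|\,\|p\|+\tfrac12L\|p\|^2\\
&\le(1-\theta)\|g\|+\Lambda\theta^2\|g\|^2.
\end{aligned} \tag{27}$$

Such a trial is therefore accepted.

Since $\|g\|$ never increases, the accepted values of $\theta$ are bounded away from zero, and $\|g\|$ tends to zero. Once $\Lambda\|g\|\le\frac12$, the first trial is always accepted. It costs $K$ sweeps for (24) and one for $\nabla f(x_+)$, and (27) becomes (26). From then on, $\|g\|$ is at least halved at each iteration and $\|p\|\le2\|g\|/\mu$. The steps are summable, so the iterates converge, and their limit is stationary. □

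## 9. Conclusions

The $n$ steps of the planar quasi-Newton methods reflect the redundancy of full gradients. When groups of partial derivatives can be evaluated separately, the exact worst-case cost of locating the stationary point of a nonsingular quadratic from partial gradients is $1+\max\{\nu,\lfloor n/2\rfloor+1\}$ sweeps. Almost every cyclic path attains this count. Two balanced groups already give the whole saving, and finer partitions give no further reduction in sweeps.

Several matters remain open. For convex-concave problems with equal groups, the upper and lower bounds differ by one sweep. For general partitions, Algorithm 5.1 is conceptual: we have not given an inexpensive form of its update, or bounded the conditioning of (5), which may be poor. Finally, Theorem 8.1 does not settle the global convergence question of Ref. 4 for functions whose Hessian is singular somewhere.
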